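# A short proof that most discrete projections are uniform

Claude

*Autonomous unpublished manuscript*

**Abstract:** Diaconis and Salzman showed that a typical probability on a finite set looks nearly uniform along most partitions of a resolvable block design. This note gives a simpler proof. The Radon transform of a design carries one regular simplex to another, so it is a similarity, and its ratio can be read off from a point mass. The accompanying limit theorem reduces to one exact identity and the one-dimensional central limit theorem. For random data, reversing the order of averaging removes the need for both the design and the limit theorem.

*AMS subject classifications:* 44A12, 62K10, 60C05.

*Keywords and phrases:* block design, discrete Radon transform, least uniform partition, projection pursuit, regular simplex.

## 1. Introduction

Projection pursuit searches among low dimensional views of a data set for a few that reveal its structure; see Friedman and Tukey [5] and Huber [6]. To recognize an unusual view, one must know what the usual view looks like. For Euclidean data, Diaconis and Freedman [2] found that under mild conditions it is nearly Gaussian.

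Diaconis and Salzman [3] answered the same question for data on a finite set, where a view is the list of masses given to the blocks of a partition. Their main result is that the usual view of a typical data set is nearly uniform. We write DS before the numbers of their theorems. The precise statement is DS 4.6, which bounds the proportion of non-uniform views of any fixed data set in terms of its Euclidean distance from uniform. It rests on a variance formula, DS 4.1. It is applied through a limit theorem, DS 4.5, which gives that distance for typical data.

The aim here is to prove all three statements with less work. The variance formula is obtained by checking it for a point mass, where it is the variance of a coin toss. No double sum over the data is expanded, and the chance that two points share a block is never computed. The limit theorem is obtained without a bivariate limit, a covariance matrix or a Taylor expansion. No hypothesis is added. One misprint in DS 4.6 must be corrected, as explained in Section 3.

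Section 2 fixes notation and proves a lemma about regular simplices. Section 3 proves the main result and compares the argument with earlier ones. Section 4 shows that the conclusion about typical data has a still shorter proof, valid for every projection base. It also proves the bound for least uniform partitions, DS 5.1.

The closest earlier work is in hashing. A resolvable design is a universal family of hash functions (Stinson [13]), so DS 4.6 is a form of the leftover hash lemma of Impagliazzo, Levin and Luby [7]. The collision count used for that lemma, given compactly by Levin [9], is the simplest earlier proof known to us. Our ingredients are also classical. Semakov and Zinov'ev [12] viewed resolvable designs as equidistant codes. Fixing the constant in a sampling formula by trying a special population is a familiar device, in the spirit of Tukey [14]. The limit theorem goes back to Moran [10], and the linear correction used below is standard in the theory of spacings (Le Cam [8], Pyke [11]). The contribution of this note is the way these ideas are combined. None of the results just mentioned is assumed in the proofs.

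## 2. Projections and regular simplices

Let $\mathcal X$ be a set with $n\ge 2$ elements. For $f:\mathcal X\to\mathbb R$ and $y\subset\mathcal X$, put

$$\mu(f)=\sum_{x}f(x),\qquad \|f\|^2=\sum_x f(x)^2,\qquad \bar f(y)=\sum_{x\in y}f(x).$$

Let $\mathcal Y$ be a nonempty class of subsets of $\mathcal X$, called blocks, all of size $c\ge1$. The function $\bar f$ on $\mathcal Y$ is the *Radon transform* of $f$. Two conditions on $\mathcal Y$ will appear.

- It is a *block design* if every point lies in the same number $k$ of blocks and every pair of distinct points lies in the same number $l$ of blocks.
- It is a *projection base* if it is split into classes $p_1,\dots,p_j$, called directions, each of which partitions $\mathcal X$.

For a probability $f$ and a direction $p$, the departure from uniformity is measured by

$$S(f,p)=\sum_{y\in p}\Big|\bar f(y)-\frac cn\Big|.$$

Choose $p$ uniformly, and then choose $y$ uniformly among its $n/c$ blocks. This makes $y$ uniform in $\mathcal Y$, and the Cauchy–Schwarz inequality gives

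$$\mathbf E\,S(f,p)^2\le\frac{n^2}{c^2}\,\mathbf E\Big(\bar f(y)-\frac cn\Big)^2. \tag{1}$$

The probabilities on $\mathcal X$ form a regular simplex. Its vertices are the point masses $\delta_x$, and its edges $\delta_x-\delta_{x'}$ have squared length 2. The following elementary fact says that a linear map which keeps this simplex regular is a similarity on it.

**Lemma 2.1.** *Let $T$ be a linear map from $\mathbb R^{\mathcal X}$ to a Euclidean space. If the points $T\delta_x$ are pairwise equidistant, there is a constant $\rho$ such that $\|Tg\|^2=\rho\|g\|^2$ whenever $\mu(g)=0$.*

*Proof.* By hypothesis, $T$ multiplies the squared lengths of all edges by one number $\rho$. If $a$ and $b$ are edges from a common vertex, then $a-b$ is an edge or zero. The cosine rule therefore gives $\langle Ta,Tb\rangle=\rho\langle a,b\rangle$. The edges from one vertex span $\{g:\mu(g)=0\}$. $\square$

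## 3. Most projections are nearly uniform

We begin with a single block, then consider random data, and finally treat a whole projection.

**Theorem 3.1** (DS 4.1). *Let $\mathcal Y$ be a block design and let $y$ be uniform in $\mathcal Y$. For every $f:\mathcal X\to\mathbb R$,*

$$\mathbf E\bar f(y)=\frac cn\,\mu(f),\qquad \operatorname{var}\bar f(y)=\frac{c(n-c)}{n(n-1)}\,\Big\|f-\frac{\mu(f)}n\Big\|^2 .$$

*Proof.* All points are equally likely to lie in $y$, so each does with chance $c/n$. This gives the mean.

The transforms of two distinct point masses take values in $\{0,1\}$ and differ on exactly $2(k-l)$ blocks. So the transforms of the point masses are equidistant in $L^2$ of the uniform distribution on $\mathcal Y$. Lemma 2.1, applied to $g=f-\mu(f)/n$, gives

$$\operatorname{var}\bar f(y)=\rho\,\Big\|f-\frac{\mu(f)}n\Big\|^2$$

with $\rho$ independent of $f$. For $f=\delta_x$ this reads $\frac cn(1-\frac cn)=\rho(1-\frac1n)$, which is the stated value of $\rho$. $\square$

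Chebyshev's inequality now gives DS 4.4. The next theorem finds the size of the norm on the right for typical data.

**Theorem 3.2** (DS 4.5). *Let $f$ be uniformly distributed on the simplex of probabilities on $\mathcal X$. As $n\to\infty$,*

$$W_n=\frac{n^{3/2}}2\Big(\Big\|f-\frac1n\Big\|^2-\frac1n\Big)$$

*converges in distribution to a standard normal variable.*

*Proof.* As in [3], use the standard representation $f(i)=X_i/(nA)$, where $X_1,\dots,X_n$ are independent standard exponentials and $A$ is their average (Feller [4], Section III.3). Put $L(t)=\frac12t^2-2t+1$. Since $\|f-\frac1n\|^2=\|f\|^2-\frac1n$, we have exactly

$$W_n=\frac{\sum_i X_i^2-2nA^2}{2\sqrt n\,A^2}=\frac1{A^2}\Big(\frac1{\sqrt n}\sum_{i=1}^nL(X_i)-\sqrt n\,(A-1)^2\Big). \tag{2}$$

From $\mathbf EX_1^r=r!$ we get $\mathbf EL(X_1)=0$ and $\mathbf EL(X_1)^2=6-12+10-4+1=1$. Hence $n^{-1/2}\sum_i L(X_i)$ is asymptotically standard normal. The term $\sqrt n(A-1)^2$ is nonnegative with mean $n^{-1/2}$, so it tends to zero in probability, and in particular $A\to1$ in probability. Slutsky's theorem completes the proof. $\square$

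Here is the main theorem.

**Theorem 3.3** (DS 4.6). *Let $\mathcal Y$ be both a block design and a projection base. Fix a probability $f$ on $\mathcal X$ and put*

$$B=\Big(\frac{n(n-c)}{c(n-1)}\Big)^{1/2}\Big\|f-\frac1n\Big\|.$$

*If the direction $p$ is chosen uniformly, then for every $\epsilon>0$,*

$$\mathbf P\big(S(f,p)>\epsilon\big)\le\min\Big(1,\frac{B^2}{\epsilon^2}\Big)\le\frac B\epsilon. \tag{3}$$

*Proof.* By (1) and Theorem 3.1, $\mathbf ES(f,p)^2\le B^2$. Apply Markov's inequality, and note that $\min(1,t^2)\le t$ for $t\ge0$. $\square$

Now $B^2\le\frac nc\|f-\frac1n\|^2$, and Theorem 3.2 shows that $n\|f-\frac1n\|^2\to1$ in probability. This proves the statement about most data sets.

**Corollary 3.4.** *Fix $\gamma>1$ and choose $f$ uniformly on the simplex. With probability tending to one as $n\to\infty$, the following holds for every $\mathcal Y$ as in Theorem 3.3 and every $\epsilon>0$: the proportion of directions with $S(f,p)>\epsilon$ is at most $\gamma/(c\epsilon^2)$.*

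**Remarks.**

- *The constant.* The proof in [3] yields $B/\epsilon$, the weaker of the two bounds in (3). The statement printed there has $n+1$ in place of $n-1$, and in that form it is false. Take $n=4$, let $\mathcal Y$ consist of all pairs, and let $f$ be a point mass. Then $S(f,p)=1=B$ in all three directions. For $\epsilon=0.9$, the printed statement would give the empty event $S\le\epsilon$ a probability of at least $1-\sqrt{3/5}/0.9>0$. Letting $\epsilon\uparrow1$ shows that $B$ cannot be lowered in this example.

  The misprint matters only when the printed guarantee is nearly empty. If $b$ denotes the printed bound on $\mathbf P(S>\epsilon)$, then $B^2/\epsilon^2=b^2(n+1)/(n-1)$. So (3) implies even the printed statement whenever the probability $1-b$ that it promises is at least $2/(n+1)$.

- *Comparison with the collision count.* That proof of Theorem 3.3 has three computations. It first finds, by double counting, the chance $\theta=(c-1)/(n-1)$ that two distinct points share a block of $p$. It then expands a double sum and separates the diagonal, to get
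$$\mathbf E\sum_{y\in p}\bar f(y)^2=\|f\|^2+\theta\,(1-\|f\|^2).$$
Finally it recenters both sides and checks that the constant terms cancel. The proof in [3] centers first, expands the same double sum, and eliminates $k$, $l$ and $|\mathcal Y|$ using two design identities.

  In the proof above, these computations are replaced by the cosine rule and the variance of one indicator. The values of $k$ and $l$ play no part. All three proofs are short, and all reflect the classical form $(k-l)I+lJ$ of the Gram matrix of a design (Bose [1]). What is saved at this step is calculation. For Theorem 3.2, the identity (2) replaces the bivariate central limit theorem, the covariance computation and the three stochastic expansions of [3].

## 4. Arbitrary bases and least uniform partitions

The design is needed in Theorem 3.3 because $f$ is arbitrary. When $f$ is random, its own symmetry does the same job. In this section $\mathcal Y$ is any projection base with $c<n$, and $f$ is uniform on the simplex. Nothing from Section 3 is used except the exponential representation of $f$. By that representation, for each fixed block $y$ the mass $\bar f(y)$ is distributed as

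$$Z=\frac{X_1+\dots+X_c}{X_1+\dots+X_n}.$$

This is a Beta$(c,n-c)$ variable, with mean $c/n$ and variance $c(n-c)/(n^2(n+1))$.

**Theorem 4.1.** *For $\epsilon>0$, let*

$$\eta=\frac1\epsilon\Big(\frac{n-c}{c(n+1)}\Big)^{1/2}<\frac1{\epsilon\sqrt c}.$$

*Outside a set of $f$ of probability at most $\eta$, the proportion of directions with $S(f,p)>\epsilon$ is at most $\eta$.*

*Proof.* Averaging (1) over $f$ gives $\mathbf ES(f,p)^2\le (n/c)^2\operatorname{var}Z=\epsilon^2\eta^2$. By Markov's inequality, the proportion in question has mean at most $\eta^2$. It therefore exceeds $\eta$ with probability at most $\eta$. $\square$

**Remark.** This alone shows that, for large blocks, most data sets are nearly uniform in most directions. The number $\eta$ is exactly the printed bound of DS 4.6 evaluated at the typical value $\|f-\frac1n\|^2=\frac1n$. For designs, Corollary 3.4 improves the proportion to order $1/(c\epsilon^2)$.

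The same beta variable controls the worst direction.

**Theorem 4.2** (DS 5.1). *For $\epsilon>0$, let $\beta=\mathbf P(|Z-\frac cn|\ge\epsilon\frac cn)$. Then*

$$\mathbf P\Big(\max_p S(f,p)\ge\epsilon\Big)\le|\mathcal Y|\,\beta .$$

*Proof.* If $S(f,p)\ge\epsilon$, then one of its $n/c$ terms is at least $\epsilon c/n$. For each of the $|\mathcal Y|$ blocks, this has probability $\beta$. $\square$

**Remark.** The union bound is also the idea in [3]. There the heaviest and lightest blocks are treated separately, through four estimates, and the result is $(|\mathcal Y|+1)\beta$. Our $\beta$ is the probability used in that proof; the beta function in its formula (16) should have arguments $c$ and $n-c$.
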